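# Certified Inverse Reinforcement Learning in Contextual MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider inverse reinforcement learning in contextual MDPs with known, context-independent dynamics and an optimal expert. The reward is bilinear in a context from the $(d-1)$-simplex and in $k$ state features. Korsunsky et al. showed that polynomially many demonstrations suffice if the expert evaluates every policy the agent plays. We ask how many are needed when the agent must know on its own that it is $\epsilon$-optimal. Let $\kappa=\min\{k,1/\epsilon\}$. For fixed $d\ge2$, $k\ge 3d$ and small $\epsilon$, we determine two minimax rates up to powers of $\log(1/\epsilon)$. (1) An agent that faces arbitrary contexts, and must ask before it errs, needs $\epsilon^{-1}(\kappa/\epsilon)^{(d-2)/2}$ demonstrations. (2) An agent that chooses its training contexts, and must then be $\epsilon$-optimal on all contexts, needs $(\kappa/\epsilon)^{(d-1)/2}$. We also show that the second task takes a number of rounds exponential in $d$, at inverse-polynomial accuracy, even if the expert evaluates deterministic policies.

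## 1 Introduction

A hospital that adopts a learned treatment policy will eventually want to run it without a clinician checking each decision. The right treatment depends on static information about the patient, such as age and weight. Contextual Markov Decision Processes (CMDPs) model this by letting the reward depend on a context [Hallak et al., 2015]. In Contextual Inverse Reinforcement Learning (COIRL), the mapping from contexts to rewards is learned from an expert [Korsunsky et al., 2019; Belogolovsky et al., 2021]. The goal is to be near-optimal for every context.

For linear mappings, Korsunsky et al. adapt the ellipsoid method of Amin et al. [2017] and bound the number of rounds that are not $\epsilon$-optimal by $O(d^2k^2\log(dk/\epsilon))$. Their expert demonstrates rarely, but evaluates the agent in every round. Their algorithm runs until an unspecified stopping condition holds, and their warm start from offline data also requires supervision. It is natural to hope that the supervision can be removed, or at least ended after polynomially many rounds. We show that neither is possible in general, and we determine the cost of removing it.

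Later work on online inverse optimization improves the guarantees for agents that are allowed to err [Gollapudi et al., 2021; Besbes et al., 2021]. It has reached horizon-free and then optimal regret [Cai et al., 2026; Sakaue, 2026; Gupta et al., 2026]. Fatemi et al. [2026] give tight bounds on the average error under random contexts. These guarantees do not tell the agent which contexts it can handle alone. Identifying or verifying a reward is known to be cheap when one may design the task itself [Amin et al., 2017; Brown et al., 2021]. In COIRL the dynamics are fixed and only the context varies.

Requiring an agent to ask before it errs is the "knows what it knows" model [Li et al., 2008], which Modi et al. [2018] applied to CMDPs with observed rewards. Related problems are governed by the eluder dimension [Russo and Van Roy, 2013] and the star number [Hanneke and Yang, 2015]. Hiding a small spherical cap is a known way to make such quantities exponential, for halfspaces [Sayedi et al., 2010] and for ReLU functions [Li et al., 2022]. Our lower bounds start from this idea. The new parts are a construction that makes the hidden region shrink with $k$, and upper bounds that match it in both $k$ and $\epsilon$.

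For fixed $d\ge2$, $k\ge3d$ and small $\epsilon$, our rates are as follows, up to powers of $\log(1/\epsilon)$.

| Requirement | $k\le1/\epsilon$ | $k\ge 1/\epsilon$ |
|---|---|---|
| Ask before erring, arbitrary contexts | $k^{(d-2)/2}\,\epsilon^{-d/2}$ | $\epsilon^{-(d-1)}$ |
| Choose contexts, then be $\epsilon$-optimal on all | $k^{(d-1)/2}\,\epsilon^{-(d-1)/2}$ | $\epsilon^{-(d-1)}$ |

Although the mapping has $dk$ parameters, the exponent of $1/\epsilon$ for fixed $k$ depends only on $d$. The dependence on $k$ is a power that grows with $d$. Once $k$ reaches $1/\epsilon$, nothing is substantially better than copying the demonstration from the nearest context.

## 2 Problem formulation and notation

**Contextual MDPs:** The agent knows an *environment*: finite state and action spaces, a transition kernel, an initial distribution, a discount $\gamma\in[0,1)$, and features $\phi(s)\in\mathbb R^k_{\ge0}$ with $\|\phi(s)\|_1\le1$. Contexts lie in the simplex $\Delta\subset\mathbb R^d$, where $d\geq2$. We write $D=d-1$. The reward is $c^TW^*\phi(s)$ for an unknown $W^*\in\mathcal W=[-1,1]^{d\times k}$.

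A policy $\pi$ has feature expectations $\mu(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^t\phi(s_t)$, so $\|\mu(\pi)\|_1\le1$. Korsunsky et al. obtain this bound by dividing features in $[0,1]^k$ by $k$. That is the special case $\phi(s)\in[0,1/k]^k$, which we call the *box normalization*. Our upper bounds include it, and Theorem 5 gives lower bounds for it.

Let $K$ be the set of feature expectations of deterministic policies, and define
$$\mathrm{gap}_W(c,\mu)=\max_{\nu\in K}c^TW(\nu-\mu).$$
A policy is $\epsilon$-optimal at $c$ if its gap under $W^*$ is at most $\epsilon$. For $W\in\mathcal W$,
$$|\mathrm{gap}_W(c,\mu)-\mathrm{gap}_W(c',\mu)|\le2\|c-c'\|_1.\tag{1}$$
A *demonstration* is a pair $(c,\mu^*(c))$, where the expert $\mu^*:\Delta\to K$ is a fixed function with $\mathrm{gap}_{W^*}(c,\mu^*(c))=0$.

**Online framework:** Contexts arrive in an arbitrary sequence. In each round the agent either requests a demonstration, or plays a policy alone and receives no feedback. It is *reliable* if, for every $W^*$, expert and sequence, with probability at least $2/3$ all policies that it plays alone are $\epsilon$-optimal.

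**Active framework:** The agent requests demonstrations at adaptively chosen contexts. It then stops and outputs a policy for each $c\in\Delta$. It is *reliable* if, for every $W^*$ and expert, with probability at least $2/3$ it stops and all these policies are $\epsilon$-optimal. Lower bounds here also apply to offline data whose contexts were chosen without knowledge of $W^*$.

Throughout, $0<\epsilon\le1/2$ and $\kappa=\min\{k,1/\epsilon\}$. The symbols $C_d$ and $a_d$ denote positive constants that depend only on $d$ and may change between uses.

## 3 Methods

A list $E$ of demonstrations $(c_j,\mu_j)$ defines the feasibility set
$$\Theta(E)=\{W\in\mathcal W:\ \mathrm{gap}_W(c_j,\mu_j)=0\text{ for all }j\}.$$
This set is convex and contains $W^*$. We say that $E$ *$\epsilon$-certifies* $c$ if some $\mu\in K$ satisfies $\mathrm{gap}_W(c,\mu)\le\epsilon$ for all $W\in\Theta(E)$. Adding demonstrations preserves certification.

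A list of demonstrations is an *$\epsilon$-chain* if none of its contexts is $\epsilon$-certified by the preceding demonstrations. It is an *$\epsilon$-star* if none is $\epsilon$-certified by all the others. These are analogues of the sequences that define the eluder dimension and the star number. Both upper bounds rest on the following result.

**Proposition 1.** *In every environment, every $\epsilon$-star has length at most $C_d(\kappa/\epsilon)^{D/2}$. Every $\epsilon$-chain has length at most $C_d\,\epsilon^{-1}\big(\kappa\log(1/\epsilon)/\epsilon\big)^{(D-1)/2}$.*

The proof is in Appendix A. Each uncertified context has its own witness mapping, and the witnesses may look unrelated. We select about $dk$ of them that span the rest with bounded coefficients. The sum of their optimal value functions is a single convex function on $\Delta$, and it controls all the witnesses at once. This reduces a question in $dk$ dimensions to a volume argument in $D$ dimensions.

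### 3.1 Asking before erring

The online algorithm is the usual rule of acting only when all consistent hypotheses permit it.

> **Algorithm 1** Certified online COIRL
>
> Initialize $E\leftarrow\emptyset$. In each round, observe $c_t$.
> - If $E$ $\epsilon$-certifies $c_t$, play a certified policy.
> - Otherwise, request a demonstration and append it to $E$.

**Theorem 1.** *For every environment, expert and context sequence, Algorithm 1 plays only $\epsilon$-optimal policies. It requests at most*
$$C_d\,\frac1\epsilon\left(\frac{\kappa\log(1/\epsilon)}{\epsilon}\right)^{(d-2)/2}$$
*demonstrations.*

### 3.2 Choosing the contexts

Let $G$ be an $(\epsilon/4)$-net of $\Delta$ in $\ell_1$ with $|G|\le C_d\epsilon^{-D}$. Let $s$ be the bound of Proposition 1 for $(\epsilon/2)$-stars, rounded up. The sampling scheme follows Kane et al. [2017].

> **Algorithm 2** Certified active COIRL
>
> Initialize $E\leftarrow\emptyset$. While the set $G'$ of points of $G$ that $E$ does not $(\epsilon/2)$-certify is nonempty:
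> - Draw $2s$ contexts independently and uniformly from $G'$.
> - Append their demonstrations to $E$.
>
> For each $c\in\Delta$, return a policy certified for the nearest point of $G$.

**Theorem 2.** *For every environment and expert, Algorithm 2 stops almost surely, and its output is $\epsilon$-optimal at every context. The expected number of demonstrations is at most*
$$C_d\,(\kappa/\epsilon)^{(d-1)/2}\log(1/\epsilon).$$
*Moreover, planning with the centroid of the final set $\Theta(E)$ is $(dk+1)\epsilon$-optimal at every context.*

The proofs of Theorems 1 and 2 are in Appendix B.

## 4 Lower bounds

### 4.1 Results

In this section $a>0$ is a sufficiently small absolute constant, and $\gamma\in[1/2,1)$ is arbitrary. The bounds hold even if the agent may play randomized policies and each demonstration reveals the expert's entire policy.

**Theorem 3.** *Let $k\ge3d$ and $\epsilon\le a/d^2$. For each framework there are an environment with $O(1/\epsilon)$ states, a mapping $W^*$, an expert and, in the online case, a context sequence, on which every reliable agent requests in expectation at least*
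$$\frac13\left(\frac{a\kappa}{d^4\epsilon}\right)^{(d-1)/2}\ \text{(active)},\qquad\frac a{d\epsilon}\left(\frac{a\kappa}{d^4\epsilon}\right)^{(d-2)/2}\ \text{(online)}$$
*demonstrations.*

The next theorem restores the expert's evaluations.

**Theorem 4.** *Let $k\ge3d$ and $\epsilon\le a/d^2$. Suppose that at each queried context the expert also reports which deterministic policies are $\epsilon$-optimal. There is an instance on which every reliable active agent makes at least $\frac13\big(a/(d^2\epsilon)\big)^{(d-1)/2}$ queries in expectation. Under the box normalization, the same holds with $\epsilon$ replaced by $k\epsilon$ in the condition and in the bound.*

For example, under the box normalization, $k=3d$ and $\epsilon=a/(12d^3)$ force $2^{d-1}/3$ queries. A round of the ellipsoid algorithm of Korsunsky et al. reveals no more than one such query. Hence, if contexts are chosen without knowledge of $W^*$, no reliable stopping condition can end that algorithm after polynomially many rounds. Its polynomial mistake bound is unaffected.

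**Theorem 5.** *Under the box normalization, let $k\ge3d$ and $\epsilon\le a_d$. There are instances on which every reliable agent requests in expectation at least*
$$\frac{a_d}{\log^{d-1}\kappa}\left(\frac\kappa\epsilon\right)^{(d-1)/2}\ \text{(active)},\qquad\frac{a_d}{\epsilon\log^{d-1}\kappa}\left(\frac\kappa\epsilon\right)^{(d-2)/2}\ \text{(online)}$$
*demonstrations.*

The proofs are in Appendices C and D. They all use the following instance.

### 4.2 A dynamic treatment regime

A clinician chooses between a standard treatment, which involves a dose, and a special therapy. The special therapy may be best for one small group of patients. Demonstrations reveal the best dose, but not how much is lost by missing it. If this loss has curvature $m$ near the group, the group can have width about $\sqrt{\epsilon/m}$ in each coordinate. For fixed $d$, only $O(m)$ features are needed to place that curvature anywhere.

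**Contexts:** Represent $c$ by $x=D(c_1,\dots,c_D)$. This ranges over $X=\{x\ge0:\sum_ix_i\le D\}$, which contains $[0,1]^D$. The functions $c\mapsto c^Tw$ with $w\in[-1,1]^d$ are exactly the affine functions bounded by $1$ in absolute value on $X$. So choosing $W\in\mathcal W$ means giving each feature such an affine weight.

**Doses:** Fix integers $m,q\ge1$ and let $\delta=1/(2mq)$. The doses are $T=\{0,\delta,2\delta,\dots,1\}$. Let $Z\subset T$ be the set of odd multiples of $\delta$, so $|Z|=mq$. For $p\in[m]$ define
$$I_p=\Big[\frac{p-1}m,\frac pm\Big],\qquad\rho_p=1+m\mathbf 1_{I_p},\qquad\ell_{p,t}(u)=\int_0^t\rho_p(\omega)(u-\omega)\,d\omega .$$
Thus $\ell_{p,t}$ is the tangent at $t$ to a convex function with second derivative $\rho_p$. Each $z\in Z$ has a unique block $p(z)$ with $[z-\delta,z+\delta]\subset I_{p(z)}$.

**Dynamics:** Let $r=D$ in the active framework and $r=D-1$ in the online framework. The initial state offers two choices.

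- *Standard* moves to one of $s_1,\dots,s_D$, chosen uniformly. At $s_i$ with $i\le r$, the agent picks $t\in T$ and moves to an absorbing state $(i,t)$. If $r=D-1$, then $s_D$ is absorbing.
- *Special* moves, in two steps, to an absorbing state $s_\star$.

Actions are duplicated where needed to give a common action set. Only the states $(i,t)$ and $s_\star$ have nonzero features.

**Rewards:** Fix a scale $\sigma>0$ and let $\theta=3\epsilon/\sigma$. The true rewards are $\sigma/\gamma^2$ times the following *raw* rewards. The value of a policy is therefore $\sigma$ times its expected raw reward at absorption.

- Under the *null* mapping, $(i,t)$ pays $\ell_{1,t}(x_i)$ and $s_\star$ pays $-1$.
- In the active framework there is an *alternative* for each $z\in Z^r$. State $(i,t)$ pays $\ell_{p(z_i),t}(x_i)$, and $s_\star$ pays $\theta+\frac1D\sum_{i\le r}\ell_{p(z_i),z_i}(x_i)$.
- In the online framework there is an alternative for each $z\in Z^r$ and $y\in\{0,2\theta,4\theta,\dots\}\cap[0,1]$. It is defined in the same way, with $x_D-y$ added to the payment at $s_\star$.

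The *target* of an alternative is the context $x=z$ in the active framework, and $x=(z,y)$ in the online framework. The expert breaks ties by a fixed order on actions.

## 5 Discussion

The polynomial guarantee for COIRL depends on an expert who keeps watching. Without that expert, we determined the worst-case number of demonstrations for fixed $d$ and $k\ge3d$, up to logarithms. The sepsis experiment of Korsunsky et al. has $d=8$ and $k=42$. For these dimensions the worst-case rates are $\epsilon^{-4}$ online and $\epsilon^{-7/2}$ with chosen contexts, although a particular environment may be much easier.

Several questions remain. We have not closed the logarithmic gaps or optimized the constants in $d$, and our lower bounds do not cover $k<3d$. We make no claim about running time. Theorem 4 concerns evaluations of deterministic policies, as in the original protocol. Evaluations of mixtures reveal more about the size of a gap, and may permit earlier stopping.

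## A Proof of Proposition 1

Part (a) of the first lemma is the barycentric spanner of Awerbuch and Kleinberg [2008]. Part (b) is an ordered version, proved by a volume potential.

**Lemma 1.** *Let $W_1,\dots,W_N\in\mathcal W$, $n=dk$ and $\beta=2n\log_2(10n/\epsilon)$.*

*(a) There is $B\subseteq[N]$ with $|B|\le n$ such that each $W_i$ equals $\sum_{b\in B}\alpha_bW_b$ with all $|\alpha_b|\le1$.*

*(b) There is $B\subseteq[N]$ with $|B|\le\beta$ such that each $W_i$ with $i\notin B$ equals $R+\sum_{b\in B,\,b>i}\alpha_bW_b$, with all $|\alpha_b|\le1$ and $R\in\frac\epsilon4\mathcal W$.*

*Proof.* For (a), choose from the $W_i$ a basis of their span with maximal absolute determinant, and apply Cramer's rule.

For (b), start with $Y=\frac\epsilon4\mathcal W$ and scan $i=N,\dots,1$. If $W_i\notin Y$, add $i$ to $B$ and replace $Y$ by $Y+[-W_i,W_i]$. This gives the stated representation for every $i\notin B$.

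The set $Y$ is always convex and symmetric. So $W_i\notin Y$ implies that $Y+W_i$ and $Y-W_i$ are disjoint, and each replacement at least doubles the volume. The final $Y$ lies in $(|B|+\epsilon/4)\mathcal W$. With $u=|B|/n$, we get $2^u\le1+4nu/\epsilon$. If $u\ge1$, then $u\le2\cdot2^{u/2}$ gives $2^{u/2}\le10n/\epsilon$. In either case $|B|\le\beta$. ∎

Part (a) of the next lemma is a form of the packing argument of Dudley [1974]. Part (b) handles ordered points, whose regions may overlap. Norms in this lemma are Euclidean.

**Lemma 2.** *Let $0<\eta\le L$ and $0\le U\le L$. Let $F:\mathbb R^D\to\mathbb R$ be convex. For $i\in[N]$, let $x_i,g_i,u_i\in\mathbb R^D$ satisfy $\|x_i\|\le1$, $g_i\in\partial F(x_i)$, $\|g_i\|\le L$ and $\|u_i\|\le U$. Put $\Gamma_{ij}=F(x_j)-F(x_i)-g_i\cdot(x_j-x_i)$, and consider the condition*
$$\Gamma_{ij}+u_i\cdot(x_i-x_j)\ge\eta.\tag{2}$$

*(a) If (2) holds for all $j\ne i$, then $N\le(32L/\eta)^{D/2}$.*

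*(b) If (2) holds for all $j<i$, then $N\le C_d\,\dfrac{U+\sqrt{L\eta}}{\eta}\,(L/\eta)^{(D-1)/2}$.*

*Proof.* Let $Q_j(z)=F(x_j)+\frac L2\|z-x_j\|^2$. At the point $z=x_i+(g_i+w)/L$, expanding the square gives
$$Q_j(z)-Q_i(z)=\Gamma_{ij}+w\cdot(x_i-x_j)+\tfrac L2\|x_i-x_j\|^2.\tag{3}$$
Set $h=\sqrt{L\eta/2}$ and define the tube
$$\mathcal T_i=\Big\{x_i+\frac{g_i+\lambda u_i+v}L:\ \lambda\in[\tfrac12,1],\ \|v\|\le h\Big\}.$$
All tubes lie in the ball $\mathcal B$ of radius $4$ about the origin.

Suppose (2) holds for $(i,j)$. Since $\Gamma_{ij}\ge0$, we have $\Gamma_{ij}+\lambda u_i\cdot(x_i-x_j)\ge\lambda\eta\ge\eta/2$. Also $v\cdot y+\frac L2\|y\|^2\ge-\|v\|^2/(2L)\ge-\eta/4$ for every $y$. Thus (3) gives
$$Q_j-Q_i\ge\frac\eta4=\frac{h^2}{2L}\quad\text{on }\mathcal T_i.\tag{4}$$

(a) By (4), $Q_i$ is the unique minimum among the $Q_j$ on $\mathcal T_i$, so the tubes are disjoint. Each contains a ball of radius $h/L$. Hence $N\le(4L/h)^D=(32L/\eta)^{D/2}$.

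(b) Let $h_i=\|u_i\|+h$ and $A=U+h$. Define
$$e_i(z)=\sqrt{2L\big(Q_i(z)-\min_{j\in[N]}Q_j(z)\big)},\qquad\Psi_i=\min\{2A,e_1,\dots,e_i\},\qquad\Psi_0=2A.$$
For every $j$, (3) and $\Gamma_{ij}\ge0$ give $Q_j-Q_i\ge-h_i^2/(2L)$ on $\mathcal T_i$. So $e_i\le h_i$ on $\mathcal T_i$. By (4), $e_j^2\ge e_i^2+h^2$ on $\mathcal T_i$ for all $j<i$. Also $e_i^2+h^2\le(2A)^2$ there. Therefore, on $\mathcal T_i$,
$$\Psi_{i-1}-\Psi_i\ \ge\ \sqrt{e_i^2+h^2}-e_i\ \ge\ \frac{h^2}{3h_i}.$$
The tube is the $(h/L)$-neighborhood of a segment of length $\|u_i\|/(2L)$. Its volume is thus at least $a_dL^{-D}h^{D-1}h_i$. Since $\Psi_{i-1}\ge\Psi_i$ everywhere,
$$\int_{\mathcal B}(\Psi_{i-1}-\Psi_i)\ge a_d\,h^{D+1}L^{-D}.$$
These integrals sum to at most $2A\,\mathrm{vol}(\mathcal B)$. Hence $N\le C_d\,AL^D/h^{D+1}$, which is the claimed bound. ∎

*Proof of Proposition 1.* Let $(c_i,\mu_i)_{i\in[N]}$ be a star or a chain. Put $J_i=[N]\setminus\{i\}$ for a star and $J_i=[i-1]$ for a chain. By (1), the contexts are more than $\epsilon/2$ apart in $\ell_1$. So
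$$N\le C_d\,\epsilon^{-D}.\tag{5}$$

*Witnesses.* The demonstrations in $J_i$ do not certify $c_i$, and in particular they do not certify $\mu_i$ there. So there are a mapping $W_i\in\mathcal W$ consistent with them, and $\nu_i\in K$, such that $v_i=W_i(\nu_i-\mu_i)$ satisfies $c_i\cdot v_i>\epsilon$. Note that $\|v_i\|_\infty\le2$. For $j\in J_i$, consistency gives $c_j^TW_i(\mu_j-\nu_i)\ge0$. Therefore
$$c_j^TW_i(\mu_j-\mu_i)+v_i\cdot(c_i-c_j)=c_j^TW_i(\mu_j-\nu_i)+c_i\cdot v_i>\epsilon.\tag{6}$$

*A single convex function.* Apply Lemma 1 to the $W_i$, using (a) for a star and (b) for a chain. Define
$$F(c)=\sum_{b\in B}\max_{\mu\in K}c^TW_b\mu .$$
For $b\in B$ and $i\in[N]$, let $\mu_{b,i}$ maximize $c_i^TW_b\mu$ over $K$. When $i\in J_b$ we take $\mu_{b,i}=\mu_i$, which is a maximizer by consistency. Then $g_i=\sum_bW_b\mu_{b,i}$ is a subgradient of $F$ at $c_i$, and
$$\Gamma_{ij}:=F(c_j)-F(c_i)-g_i\cdot(c_j-c_i)=\sum_{b\in B}c_j^TW_b(\mu_{b,j}-\mu_{b,i}).\tag{7}$$
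Every term of this sum is nonnegative.

Take $i,j\notin B$ with $j\in J_i$. Each $b$ in the representation of $W_i$ satisfies $i,j\in J_b$. For a star this is because $i,j\ne b$, and for a chain it is because $j<i<b$. For such $b$, the term in (7) equals $c_j^TW_b(\mu_j-\mu_i)$. Since $|\alpha_b|\le1$ and the remainder contributes at most $\epsilon/2$,
$$c_j^TW_i(\mu_j-\mu_i)\le\Gamma_{ij}+\epsilon/2.$$
Together with (6), this gives $\Gamma_{ij}+v_i\cdot(c_i-c_j)>\epsilon/2$.

*Counting.* Identify the affine hull of $\Delta$ isometrically with $\mathbb R^D$, with the barycenter as origin. Project $g_i$ and $v_i$ orthogonally onto its direction space. Lemma 2 then applies to the indices outside $B$, with $\eta=\epsilon/2$ and $U=2\sqrt d$. We take $L=\sqrt d\,dk$ for a star and $L=\sqrt d\,\beta$ for a chain.

For a star, $N\le dk+C_d(k/\epsilon)^{D/2}$. If $k\le1/\epsilon$, then $k\le(k/\epsilon)^{D/2}$ and the claim follows. Otherwise it follows from (5).

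For a chain with $\beta\le1/\epsilon$, we have $U+\sqrt{L\eta}\le C_d$. Hence $N\le\beta+C_d\epsilon^{-1}(\beta/\epsilon)^{(D-1)/2}$, and the first term is absorbed by the second. If $\beta>1/\epsilon$, we use (5). In both cases
$$N\le C_d\,\epsilon^{-1}\big(\min\{\beta,1/\epsilon\}/\epsilon\big)^{(D-1)/2}.$$
Finally, $\min\{\beta,1/\epsilon\}\le C_d\,\kappa\log(1/\epsilon)$. ∎

## B Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Since $W^*\in\Theta(E)$, certified policies are $\epsilon$-optimal. The requested demonstrations form an $\epsilon$-chain, so Proposition 1 bounds their number. ∎

*Proof of Theorem 2.* Correctness on stopping follows from (1), because $\epsilon/2+2\cdot\epsilon/4=\epsilon$.

Condition on the history before a batch, and consider $2s+1$ independent uniform draws from $G'$. Call a draw *exceptional* if the demonstrations at the other $2s$ draws do not $(\epsilon/2)$-certify it. By monotonicity, the exceptional draws form an $(\epsilon/2)$-star, so there are at most $s$ of them. By exchangeability, the last draw is exceptional with probability less than $1/2$. Thus each batch at least halves $|G'|$ in expectation.

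The probability that more than $j$ batches are needed is therefore at most $|G|2^{-j}$. The expected number of batches is at most $\log_2|G|+3$, which gives the bound.

For the last claim, let $\bar W$ be the centroid of $\Theta(E)$ within its affine hull. We use Minkowski's inequality for centroids: a nonnegative affine function on a compact convex subset of $\mathbb R^n$ is at most $n+1$ times its value at the centroid.

Fix $c$. The returned policy $\mu$ has gap at most $\epsilon$ under every $W\in\Theta(E)$. Let $\bar\mu\in K$ be optimal for $\bar W$ at $c$. The function $\psi(W)=\epsilon+c^TW(\mu-\bar\mu)$ is nonnegative on $\Theta(E)$, and $\psi(\bar W)\le\epsilon$. Hence
$$\mathrm{gap}_{W^*}(c,\bar\mu)=\mathrm{gap}_{W^*}(c,\mu)+c^TW^*(\mu-\bar\mu)\le\psi(W^*)\le(dk+1)\epsilon.\qquad∎$$

## C Proofs of Theorems 3 and 4

We use the instance of Section 4.2 and write $M=\sigma/(48D\epsilon)$.

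**Lemma 3.** *Suppose $mq^2\le M$. Suppose also that one feature map realizes the null and all alternatives by mappings in $\mathcal W$. Under the null, a reliable active agent makes at least $(mq)^D/3$ requests in expectation. A reliable online agent makes at least $(mq)^{D-1}\sigma/(18\epsilon)$ on a fixed sequence.*

*Proof.* The assumption $mq^2\le M$ is equivalent to $\theta\le m\delta^2/(4D)$. In particular, $\theta\le1$.

*Doses reveal nothing.* Between adjacent doses $t$ and $t+\delta$, the function $\rho_p$ equals a constant $\rho>0$. Hence
$$\ell_{p,t+\delta}(u)-\ell_{p,t}(u)=\rho\,\delta\,(u-t-\delta/2).\tag{8}$$
So for every $p$, the best doses at $s_i$ are exactly the points of $T$ nearest to $x_i$. The expert's doses are the same under all mappings. Whenever *standard* is strictly best under two mappings, the expert's entire policy is the same under both.

*The special therapy is rarely optimal.* For $z\in Z$, let
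$$G_z(u)=\max_{t\in T}\ell_{p(z),t}(u)-\ell_{p(z),z}(u)\ge0 .$$
Then $G_z(z)=0$. Applying (8) to the two neighbors of $z$ gives
$$G_z(u)\ge m\delta^2/2\ge2D\theta\qquad\text{whenever }|u-z|\ge\delta.\tag{9}$$
Under an alternative, the raw advantage of *special* over the best standard policy is
$$\theta-\frac1D\sum_{i\le r}G_{z_i}(x_i),\tag{10}$$
plus $x_D-y$ in the online case. At the target it equals $\theta$. Under the null, the advantage is at most $-1$ everywhere, since dose $0$ pays $0$.

Consider a policy that chooses *special* with probability $\lambda$ at a target. Its gap is at least $\lambda\sigma\geq\lambda\sigma\theta$ under the null. Its gap is at least $(1-\lambda)\sigma\theta$ under that target's alternative. These bounds sum to $3\epsilon$, so no policy is $\epsilon$-optimal for both.

*Active framework.* The cells $\{x:\|x-z\|_\infty<\delta\}$, for $z\in Z^D$, are disjoint. Outside the cell of $z$, (9) shows that (10) is at most $-\theta$. So alternative $z$ and the null give the same demonstrations there.

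Consider the event that the agent stops without querying this cell, and that its output at $z$ is $\epsilon$-optimal for the null. The event has the same probability under both mappings. It implies failure under the alternative, so its probability is at most $1/3$. The agent succeeds under the null with probability at least $2/3$. It therefore queries the cell with probability at least $1/3$. Summing over the $(mq)^D$ cells gives the bound.

*Online framework.* Present all targets $(z,y)$ once, in nondecreasing order of $y$. There are at least $(mq)^{D-1}/(2\theta)=(mq)^{D-1}\sigma/(6\epsilon)$ of them.

A target $(z',y')$ that precedes $(z,y)$ has either $y'\le y-2\theta$, or $y'=y$ and $z'\ne z$. In both cases the advantage of *special* at $(z',y')$, under alternative $(z,y)$, is at most $-\theta$. So this alternative and the null give the same demonstrations before the round of $(z,y)$.

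As above, the probability that the agent acts alone in that round and is $\epsilon$-optimal for the null is at most $1/3$. Under the null, it therefore requests a demonstration in that round with probability at least $1/3$. Summing over rounds gives the bound. ∎

*Proof of Theorem 3.* For each dose $t$, fix a representation $t=(p'-1+v)/m$ with $p'\in[m]$ and $v\in[0,1]$. Let $t_0=(p'-1)/m$, and let $\rho\le2m$ be the value of $\rho_p$ inside $I_{p'}$. Then
$$\ell_{p,t}(u)=\ell_{p,t_0}(u)+v\cdot\frac\rho m(u-t_0)-v^2\cdot\frac\rho{2m^2}.$$
The coefficients of $1$, $v$ and $v^2$ are affine in $u$ and do not depend on $v$. They are bounded by $2D$ in absolute value for $u\in[0,D]$, because $\int_0^1\rho_p=2$.

Allocate three features to each pair $(i,p')$. Give state $(i,t)$ the values $\frac13(1,v,v^2)$ on its triple, and zero elsewhere. Give $s_\star$ a separate feature of value $1$. Its raw reward is bounded by $4D$ in absolute value. This uses $3Dm+1$ features, and any remaining features are zero.

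Set $\sigma=1/(24D)$, so that $\sigma/\gamma^2\le1/(6D)$. All the required affine weights are then bounded by $1$, so all mappings lie in $\mathcal W$.

Now $M=1/(1152D^2\epsilon)\ge1$. Choose
$$m=\min\Big\{\Big\lfloor\frac{k-1}{3D}\Big\rfloor,\lfloor M\rfloor\Big\},\qquad q=\big\lfloor\sqrt{M/m}\big\rfloor .$$
Then $m=\Omega(\kappa/d^2)$, $mq^2\le M$ and $(mq)^2\ge mM/4\ge a\kappa/(d^4\epsilon)$. Lemma 3 gives both bounds. The number of states is $O(Dmq)=O(DM)=O(1/\epsilon)$. ∎

*Proof of Theorem 4.* Use the same features with $m=1$ and $q=\lfloor\sqrt M\rfloor$. All mappings now agree on the rewards of the states $(i,t)$.

Outside the cell of $z$, every deterministic standard policy has the same gap under the null and under alternative $z$. Every policy that chooses *special* has gap at least $\sigma\theta=3\epsilon$ under both. So the expert's reports also agree outside the cell. The proof of Lemma 3 applies unchanged and gives $q^D/3$ queries, where $q^2\ge M/4\ge a/(d^2\epsilon)$.

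Dividing the features by $k$ gives the box normalization and divides every gap by $k$. ∎

## D Proof of Theorem 5

If $k<28d$, take $m=1$ and divide the features of Appendix C by $k$. Then $\sigma\ge a_d$ and $\kappa\le C_d$, so Lemma 3 with $q=\lfloor\sqrt M\rfloor$ gives the claim. Assume from now on that $k\ge28d$. Set
$$\Lambda=D(\log_2\kappa+4)+1,\qquad\sigma=\frac1{64D\Lambda}.$$
Then $a_d/(\epsilon\log\kappa)\le M\le1/\epsilon$. Since $\kappa\le1/\epsilon$, we have $M\ge1$ for small $\epsilon$. Let $m=2^J$ be the largest power of two not exceeding $\min\{k/(28D),M\}$, so that $m\le\kappa$. Let $q=\lfloor\sqrt{M/m}\rfloor$.

*Decomposing the rewards.* Write $t=(p'-1+v)/m$ as before, and let $t_p=(p-1)/m$. Then
$$\ell_{p,t}(u)=tu-\frac{t^2}2+\mathbf 1[p'=p]\Big(v(u-t_p)-\frac{v^2}{2m}\Big)+\mathbf 1[p'>p]\Big(u-t_p-\frac1{2m}\Big).$$
Let $b_j(p)$ be the integer formed by the first $j$ bits of the $J$-bit expansion of $p-1$. Looking at the first differing bit gives
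$$\mathbf 1[p'>p]=\sum_{j=1}^J\mathbf 1[b_j(p)\text{ is even}]\ \mathbf 1[b_j(p')=b_j(p)+1].$$
So the raw reward is a sum of at most $D(J+4)+1\le\Lambda$ terms of the form
$$\alpha(s)\,w(x)\,\mathbf 1[\iota(s)=\iota'].$$
Here $\alpha(s)\in[0,1]$ and the index $\iota(s)$ depend only on the state. The affine function $w$ and the index $\iota'$ depend only on the mapping, and $|w|\le4D$ on $X$.

The indices of a term range over a set whose size $n$ is a power of two. For each $i\le r$ these sizes are $1,1,m,m$ and $2,4,\dots,2^J$. There is one more term, of size $1$, for $s_\star$. The sizes sum to at most $7Dm$.

*Realizing a term.* Let $H$ be a $\pm1$ Hadamard matrix of order $n$, and let $e=\lceil k/(4n\Lambda)\rceil$. For each row $l$ and each sign $\varsigma\in\{\pm1\}$, create $e$ copies of the feature
$$\frac1k\,\alpha(s)\,\mathbf 1[H_{l,\iota(s)}=\varsigma],\qquad\text{each with weight}\quad\frac\sigma{\gamma^2}\cdot\frac k{ne}\,\varsigma\,H_{l,\iota'}\,w(x).$$
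Since $\frac1n\sum_lH_{l,\iota}H_{l,\iota'}=\mathbf 1[\iota=\iota']$, these features contribute exactly $\sigma/\gamma^2$ times the term.

Each feature lies in $[0,1/k]$. Each weight has absolute value at most $4\sigma\cdot4\Lambda\cdot4D=1$. The total number of features is $\sum2ne\le k/2+14Dm\le k$. Thus Lemma 3 applies under the box normalization.

Finally, $m\ge a_d\kappa/\log\kappa$. Hence
$$(mq)^2\ge\frac{mM}4\ge\frac{a_d\,\kappa}{\epsilon\log^2\kappa},\qquad\frac\sigma\epsilon\ge\frac{a_d}{\epsilon\log\kappa}.$$
Substituting these into Lemma 3 gives both bounds. ∎
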